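# A Universal Randomized Controller with Optimal Asymptotic Rate for Unknown Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much prior knowledge is needed to stabilize a discrete-time linear time-varying (LTV) system whose state is measured and whose matrices are not. We construct one randomized controller that depends only on the state and input dimensions. Without noise, for every stationary ergodic matrix process with a finite logarithmic moment, it attains almost surely the best exponential rate that a causal controller knowing the law can attain from all initial states. It also attains the best worst-case rate on every compact shift-invariant set of matrix sequences, including those given by ellipsoidal prior and variation bounds. We prove that this worst-case rate is the maximum of the optimal rates of the ergodic laws on the set. For bounded matrices with negative optimal rate and bounded noise, a variant keeps the state bounded outside a set of times of arbitrarily small density. The matrices and the noise may not depend on the controller's random numbers. The guarantees of both controllers are asymptotic and do not cover transients or constraints.

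**Index Terms:** Data-driven control, linear time-varying systems, adaptive control, universal stabilization, ergodic theory.

## I. Introduction

Controllers for unknown LTV systems combine online data with prior knowledge of how the system varies. Classical adaptive control assumes that the variation is slow [2], [3]. Recent data-driven methods likewise rely on Lipschitz bounds or on small parameter changes [4]–[6], and regret bounds require sublinear variability [7].

Xie, Berberich and Allgöwer [1] describe prior knowledge by one ellipsoid for the matrices and one for their variation over each time lag. This covers both slow and periodic variation. Their min-max model predictive control (MPC) scheme is stabilizing and satisfies constraints if a semidefinite program (SDP) finds a single gain for the whole prior set. When this SDP is infeasible, their simulations show that online data can still lead to stabilization, but no guarantee is given. This raises two questions: when is stabilization possible at all, and how much of the prior knowledge must the controller have?

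Exact conditions are known for particular models with a known law. Examples are hidden Markov jump systems whose mode can be identified in one step [8] and scalar systems with independent parameters [10]. Relating prior information to the capability of feedback is posed as an open problem in [9]. For time-invariant systems, a search through candidate controllers makes almost all prior knowledge unnecessary [11], [12]. Coding and prediction admit schemes that are optimal for every ergodic source [13]–[15]. We know of no counterpart for LTV systems with unobserved matrices.

Two obstacles arise. First, there is no evident countable list of candidates, since a good controller may probe the system, use its entire past, and be discontinuous. Second, a candidate cannot simply be restarted, because the current state is correlated with the future matrices.

In this paper, we remove both obstacles. We assume exact state measurements, and matrices and noise that do not react to the controller's random numbers. The results are as follows.

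1. Without noise, one controller attains the optimal almost sure rate for every ergodic law with a finite logarithmic moment (Theorem 2). The comparison is with all causal controllers that know the law and work from every initial state.
2. The same controller attains the optimal worst-case rate on every compact shift-invariant set of matrix sequences. This rate is that of a least favorable ergodic law (Theorem 3).
3. Such a set is stabilizable by randomized feedback if and only if each ergodic law on it is exponentially stabilizable. Even convergence with positive probability, for every member and initial state, implies robust exponential stabilizability (Theorem 4).
4. For bounded matrices with negative optimal rate, a variant tolerates bounded noise of unknown size, in a time-average sense (Theorem 5).

No controllability, slow variation or initial stabilizing gain is assumed. The scheme shows what is possible and is not meant for implementation. In contrast to [1], it offers no constraint satisfaction, which is impossible without prior knowledge.

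Several ingredients are borrowed. Enumerating controllers goes back to [11], and aggregating countably many experts to reach an ergodic optimum is the method of [15]. We aggregate with the bandit algorithm Exp3 [16], which was used to switch between controllers in [17]. The main new step is Theorem 1, which replaces an arbitrary controller by a finite random mixture that can be restarted from any state.

Section II states the problem, and Section III derives the finite mixtures. Section IV presents the controller and its guarantees. Section V treats noise, Section VI gives examples, and Section VII concludes.

**Notations:** We use the Euclidean norm and the induced matrix norm. The closed unit ball of $\mathbb R^n$ is $\mathbb B$, and $\operatorname{sat}_K$ is the projection onto the centered ball of radius $K$. We write $(y)_+=\max\{y,0\}$ and $\log 0=-\infty$. Sets of probability measures carry the weak topology.

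## II. Problem Setup

We consider
$$x_{t+1}=A_tx_t+B_tu_t+\omega_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$
The noise $\omega_t$ is zero unless it is mentioned. Let $\theta_t=[A_t\ B_t]$. Let $\Omega$ be the space of sequences $\theta=(\theta_t)_{t\ge0}$ with the product topology, and let $\sigma$ be the left shift. We write
$$g_t=(\log\|\theta_t\|)_+,\qquad z_t=\max\{\|x_t\|,\|u_t\|\}.$$

A *controller* is a sequence of Borel maps $u_t=\pi_t(x_0,\dots,x_t,\xi)$. The seed $\xi$ has the uniform distribution $\mathbb P$ on $[0,1]$. The sequence $\theta$, the initial state and the noise are fixed independently of $\xi$. The *rate* of a trajectory is
$$\chi=\limsup_{t\to\infty}\frac1t\log z_t .$$
A controller *attains $r$ on $\theta$* if $\mathbb P(\chi\le r)=1$ for every $x_0$.

A *law* is a $\sigma$-invariant Borel probability measure $\mu$ on $\Omega$ with $\int g_0\,d\mu<\infty$. We consider two alternative descriptions of the system.

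**Assumption 1.** The sequence $\theta$ is drawn from an ergodic law $\mu$.

**Assumption 2.** The sequence $\theta$ lies in a nonempty compact set $\mathcal X\subset\Omega$ with $\sigma\mathcal X\subseteq\mathcal X$. We call such a set a *class*.

The optimal rates with prior knowledge are
$$\lambda(\mu)=\inf\{r\in\mathbb R:\text{some controller attains $r$ on $\mu$-almost every }\theta\},$$
$$\lambda(\mathcal X)=\inf\{r\in\mathbb R:\text{some controller attains $r$ on every }\theta\in\mathcal X\}.$$
The input $u=0$ shows that both lie in $[-\infty,\infty)$. Our aim is to attain them without knowing $\mu$ or $\mathcal X$.

**Remark 1.** The assumptions of [1] are $\theta_t\in\Sigma_p$ and $\theta_{t-i}-\theta_t\in\Pi_i$, with compact sets $\Sigma_p$ and $\Pi_i$. If they are consistent, they define a class. Assumption 1 covers, for example, ergodic hidden Markov and Gaussian parameters.

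**Remark 2.** In the definition of $\lambda(\mu)$, the exceptional set of sequences may not depend on $x_0$. For controllable systems this costs nothing. Suppose that, for some fixed $d$, the map $(u_0,\dots,u_{d-1})\mapsto x_d$ is almost surely onto. Suppose also that $\pi$ gives $\chi\le r$ almost surely for Lebesgue-almost every $x_0$. Gaussian inputs during $d$ steps give $x_d$ a density for every $x_0$. Starting $\pi$ at time $d$ then shows $\lambda(\mu)\le r$, by stationarity and Fubini's theorem. Without controllability, no single controller can match this weaker benchmark (Section VI-B).

## III. Finite Certificates for Achievable Rates

In this section, we show that every achievable rate is certified by a member of one countable family.

Our controllers maintain a *scale* $s>0$. A *block* $p$ consists of positive integers $N,K$ and polynomial maps $f_0,\dots,f_{N-1}$ with rational coefficients. Started at time $t$ with $\|x_t\|\le s$, it applies
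$$u_{t+i}=s\operatorname{sat}_K f_i(x_t/s,\dots,x_{t+i}/s),\qquad 0\le i<N,$$
and then replaces $s$ by $\max\{\|x_{t+N}\|,s/K\}$. The *idle block* has $N=K=1$ and $f_0=0$. If $S\ge s$ also bounds the noise during the block, induction gives
$$\|x_{t+i}\|\le S\,(1+i(K+1))\exp(g_t+\dots+g_{t+i-1}). \tag{2}$$

Let $v\in\mathbb B$ and $\varepsilon\in[0,1]$, and start $p$ at time $0$ with $x_0=v$ and $s=1$. Let $\ell_{p,\varepsilon}(v,\theta)$ be the maximum of $\log\max\{\|x_N\|,1/K\}$ over all noise with $\|\omega_i\|\le\varepsilon$. This function is jointly continuous in $(v,\theta,\varepsilon)$, and
$$-\log K\le\ell_{p,\varepsilon}\le\log(1+N(K+1))+\sum_{i<N}g_i. \tag{3}$$
By linearity, a block started at time $t$ with noise at most $\varepsilon s$ increases $\log s$ by at most $\ell_{p,\varepsilon}(x_t/s,\sigma^t\theta)$.

A *mixture* $a=(p_1,\dots,p_d)$ is a finite list of blocks, with repetitions allowed. There are countably many mixtures. With $\bar N$ the average length of the blocks in $a$, define the continuous function
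$$\varphi_{a,\varepsilon}(\theta)=\frac1{\bar N}\max_{v\in\mathbb B}\frac1d\sum_{i=1}^d\ell_{p_i,\varepsilon}(v,\theta). \tag{4}$$
We omit $\varepsilon$ when it is zero. In (4), the state may depend on all future matrices, but not on the block that is drawn.

We need two standard facts. The second is a theorem of the alternative, cf. [20].

**Lemma 1.** Let $\nu$ be a probability measure for $(x_0,\theta)$, let $\eta>0$, and let $\pi_0,\dots,\pi_{N-1}$ be deterministic Borel feedback maps bounded by $K$. There are continuous feedback maps bounded by $K$ that produce the same trajectory up to time $N$, outside a set of $\nu$-measure at most $\eta$.

*Proof.* Consider the distribution of $(x_0,\dots,x_i)$ under the original maps. By Lusin's theorem, the restriction of $\pi_i$ to some compact set of probability at least $1-\eta/N$ is continuous. Extend this restriction by Tietze's theorem and compose with $\operatorname{sat}_K$. If the original trajectory lies in all $N$ compact sets, the new one coincides with it by induction. ∎

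**Lemma 2.** Let $\mathcal N$ be a compact convex set of measures and $\mathcal F$ a family of continuous affine functions on it. Suppose that for each $\nu\in\mathcal N$ some $F\in\mathcal F$ has $F(\nu)<0$. Then some finite convex combination of members of $\mathcal F$, with rational weights, is negative on all of $\mathcal N$.

*Proof.* Finitely many sets $\{F_i<0\}$, $1\le i\le d$, cover $\mathcal N$. The image of $\mathcal N$ under $(F_1,\dots,F_d)$ is compact, convex and disjoint from the nonnegative orthant. Strict separation gives nonnegative weights with the required property. By compactness, they may be taken rational. ∎

The following theorem converts arbitrary controllers into one mixture.

**Theorem 1.** Let $r\in\mathbb R$. Let $\mathcal M$ consist of a single law, or be a compact convex set of laws on one class. Let $\mathcal N$ be the set of probability measures on $\mathbb B\times\Omega$ whose second marginal lies in $\mathcal M$. Suppose that for every $\nu\in\mathcal N$ there is a controller for which, under $\nu\otimes\mathbb P$, the rate $\chi$ is essentially bounded above and $\mathbb E\chi<r$. Then there is a mixture $a$ with
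$$\int\varphi_a\,d\mu<r\qquad\text{for all }\mu\in\mathcal M .$$

*Proof.* Part I finds a block for each $\nu$. Part II combines finitely many of these blocks.

**Part I:** Fix $\nu$ and its controller. Choose $c>1$ such that $\chi<c-1$ almost surely and $\mathbb E\max\{\chi,-c\}<r$. Put $K_N=\lceil e^{cN}\rceil$. Run the controller with its inputs saturated at $K_N$, and let $L_N=\log\max\{\|x_N\|,1/K_N\}$.

Almost surely, for all large $N$, the saturation is inactive before time $N$. Hence
$$\limsup_N L_N/N\le\max\{\chi,-c\}.$$
The bound (3) holds for any inputs bounded by $K_N$. Thus $L_N/N-\frac1N\sum_{i<N}g_i$ is bounded above by a constant. The subtracted average converges almost surely and in $L^1$ by Birkhoff's theorem. Fatou's lemma, applied to the difference, gives $\limsup_N\mathbb EL_N/N<r$.

We can therefore fix $N$, and then a value of the seed, such that $\int L_N\,d\nu<rN$. By Lemma 1 and the integrable bounds (3), this strict inequality also holds for some continuous feedback maps bounded by $K_N$.

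Approximate these maps locally uniformly by rational polynomials, and saturate at $K_N$. By induction on time, the trajectories converge for every $(v,\theta)$. Dominated convergence yields a block $p$, of length $N_p=N$, with
$$F_p(\nu):=\int\ell_p\,d\nu-rN_p<0 .$$

**Part II:** The set $\mathcal N$ is convex, closed and tight, hence compact. Each $F_p$ is affine. It is also continuous, because $\ell_p$ is continuous and bounded below, and (3) gives
$$\sup_{\nu\in\mathcal N}\int(\ell_p-R)_+\,d\nu\to0\qquad(R\to\infty).$$
Apply Lemma 2, and realize the rational weights by repeating blocks. We obtain a mixture with
$$\int\frac1d\sum_{i=1}^d\ell_{p_i}\,d\nu<r\bar N\qquad\text{for all }\nu\in\mathcal N. \tag{5}$$
By the measurable maximum theorem, (4) has a Borel maximizer $v(\theta)$. Given $\mu\in\mathcal M$, apply (5) to the distribution of $(v(\theta),\theta)$ under $\mu$. ∎

## IV. Universal Adaptive Scheme

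Section IV-A constructs the controller. Section IV-B proves optimality under Assumption 1, and Section IV-C treats Assumption 2.

### A. Controller Design

Enumerate the mixtures as $a_1,a_2,\dots$, where $a_1$ consists of the idle block. A mixture is *available at level* $k\ge2$ if it is among $a_1,\dots,a_k$ and all its blocks satisfy $N\le k$ and $1+N(K+1)\le e^k$.

A *segment* of level $k$ lasts $k^3$ steps and uses one available mixture. Let $N$ denote the length of a block drawn uniformly from this mixture. The segment proceeds as follows.

1. Idle for $D$ steps, where $\mathbb P(D=i)=\mathbb P(N>i)/\bar N$ for $i\ge0$.
2. While fewer than $k^3-k$ steps have elapsed, draw a block uniformly and independently, and run it.
3. Idle until the segment ends.

Let $Y$ be the change of $\log s$ over the segment. By (3), $Y\ge-k^4$. Hence the observed loss
$$y=\frac{\min\{Y,2k^4\}+k^4}{3k^4}$$
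lies in $[0,1]$.

A *round* of level $k$ consists of $k^6$ segments. Segment $i$ uses the available mixture $a$ with probability
$$P_i(a)\propto\exp\Big(-k^{-3}\sum_{l<i}\hat y_l(a)\Big),\qquad \hat y_l(a)=\frac{y_l}{P_l(a)}\mathbf 1\{\text{segment $l$ used }a\}.$$
The sum runs over the earlier segments of the same round. Finally, let $\kappa(y)=\lceil\log(3+(y)_+)\rceil$.

> **Algorithm 1: Universal scheme.**
> 1. Set $s=1+\|x_0\|$ and $j=0$.
> 2. Run a round of level $k_j=\kappa(j)$.
> 3. Set $j=j+1$ and return to step 2.

The next lemma compares one round with every available mixture.

**Lemma 3.** Fix $\theta$ and the noise. Consider a round of level $k$ on a time interval $I$, with initial scale $s$ and final scale $s'$. Let $\bar\omega$ bound the noise on $I$, and put $G=\sum_{t\in I}(g_t-k)_+$. Let $W\in[-k^{10},2k^{10}]$ be the sum of $\min\{Y,2k^4\}$ over the segments.

(i) We have $s'\ge se^{-k^{10}}$. Moreover, $s'$ and all $z_t$, $t\in I$, are at most $\max\{s,\bar\omega\}e^{2k^{10}+G}$.

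(ii) Suppose $\bar\omega\le\varepsilon se^{-k^{10}}$ with $\varepsilon\in[0,1]$. Then $W\le\log(s'/s)\le W+G$, and every available mixture $a$ satisfies
$$\mathbb E[W\mid\text{history before the round}]\le\sum_{t\in I}\varphi_{a,\varepsilon}(\sigma^t\theta)+7k^8+G. \tag{6}$$

*Proof.* The round contains at most $k^9$ blocks. Each decreases the scale by a factor of at most $e^k$. By (2), each increases the maximum of the scale and $\bar\omega$ by a factor of at most $\exp(k+\sum g_t)$, with the sum taken over the block. The same factor bounds the states and inputs in the block. Since $\sum_{t\in I}g_t\le k^{10}+G$, this proves (i).

In (ii), the noise is at most $\varepsilon$ times the scale throughout the round. By (3), every segment has $Y\le2k^4+\sum(g_t-k)_+$. This gives the bounds on $\log(s'/s)$. It remains to prove (6).

**Part I (one segment):** Suppose that a segment uses $a$. For $i<k^3-k$, let $\rho_i$ be the probability that step 2 starts a block after exactly $i$ steps. Then
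$$\rho_i=\frac{\mathbb P(N>i)}{\bar N}+\sum_{l=1}^i\rho_{i-l}\,\mathbb P(N=l),$$
so $\rho_i=1/\bar N$ by induction.

Given that a block starts at time $t$, the block is independent of the past. By (4), its expected increment of $\log s$ is at most $\bar N\varphi_{a,\varepsilon}(\sigma^t\theta)$.

The idle steps of steps 1 and 3 lie among the first $k$ and last $k$ steps, and each contributes at most $g_t+1$. Also $\varphi_{a,\varepsilon}\ge-k$, so extending the sum over the last $k$ steps costs at most $k^2$. Since $2k(k+1)+k^2\le4k^2$,
$$\mathbb E[Y\mid\text{past},\ a\text{ is used}]\le\sum_{t\in\text{segment}}\big(\varphi_{a,\varepsilon}(\sigma^t\theta)+(g_t-k)_+\big)+4k^2. \tag{7}$$

**Part II (aggregation):** Put $\eta=k^{-3}$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives
$$\log\sum_{a'}P_i(a')e^{-\eta\hat y_i(a')}\le-\eta y_i+\frac{\eta^2}2\sum_{a'}P_i(a')\hat y_i(a')^2 .$$
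The left-hand sides telescope, and their sum is at least $-\eta\sum_i\hat y_i(a)-\log k$. The last sum on the right has expectation at most $k$. Therefore
$$\mathbb E\sum_iy_i\le\mathbb E\sum_i\hat y_i(a)+k^3\log k+\frac{k^4}2\le\mathbb E\sum_i\hat y_i(a)+k^4 .$$
The conditional mean of $\hat y_i(a)$ equals the conditional mean of $y_i$ given that $a$ is used. Multiplying by $3k^4$ and inserting (7) proves (6), since $4k^2\cdot k^6+3k^8=7k^8$. ∎

### B. Closed-Loop Guarantees

Call $\theta$ *tempered* if
$$\lim_{R\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t<T}(g_t-R)_+=0 .$$
Every bounded sequence is tempered. Define the Borel function
$$\Lambda(\theta)=\inf_a\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\varphi_a(\sigma^t\theta).$$

**Lemma 4.** Algorithm 1 attains $\Lambda(\theta)$ on every tempered $\theta$.

*Proof.* Let round $j$ start at time $t_j$ with scale $e^{Z_j}$, and let $W_j,G_j$ be as in Lemma 3. We have $t_j\ge j$ and $t_{j+1}/t_j\to1$. Since $k_j\to\infty$ and $\theta$ is tempered,
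$$\sum_{j\le J}(k_j^8+G_j)=o(t_J).$$
The martingale differences $D_j=W_j-\mathbb E[W_j\mid\text{past}]$ satisfy $|D_j|\le3k_j^{10}=O(\log^{10}j)$. The martingale strong law gives $\sum_{j<J}D_j=o(J)$ almost surely.

Each mixture $a$ is available in all but finitely many rounds. Lemma 3(ii) with $\varepsilon=0$ therefore yields
$$Z_J\le\sum_{t<t_J}\varphi_a(\sigma^t\theta)+o(t_J).$$
By Lemma 3(i), $\log z_t\le Z_J+o(t_J)$ for $t_J\le t<t_{J+1}$. Divide by $t$, pass to the upper limit, and take the infimum over $a$. ∎

The following theorem shows that knowing the law does not improve the rate.

**Theorem 2.** For every ergodic law $\mu$, Algorithm 1 attains $\lambda(\mu)$ on $\mu$-almost every $\theta$. Moreover, for $\mu$-almost every $\theta$,
$$\lambda(\mu)=\inf_a\int\varphi_a\,d\mu=\Lambda(\theta). \tag{8}$$

*Proof.* Apply Birkhoff's theorem to the countably many integrable functions $\varphi_a$ and $(g_0-R)_+$, $R\in\mathbb N$. Almost every $\theta$ is then tempered and satisfies the second equality in (8). By Lemma 4, Algorithm 1 attains this value, which is therefore at least $\lambda(\mu)$.

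Conversely, let $r>\lambda(\mu)$. Some controller attains a rate $r'<r$ on almost every $\theta$, from every initial state. Hence $\chi\le r'$ almost surely under $\nu\otimes\mathbb P$, for every $\nu$ with second marginal $\mu$. Theorem 1 with $\mathcal M=\{\mu\}$ gives a mixture with $\int\varphi_a\,d\mu<r$. ∎

### C. Min-Max Principle

We now turn to worst-case descriptions such as that of [1].

**Theorem 3.** For every class $\mathcal X$, Algorithm 1 attains $\lambda(\mathcal X)$ on every $\theta\in\mathcal X$, and
$$\lambda(\mathcal X)=\max\{\lambda(\mu):\mu\text{ is an ergodic law on }\mathcal X\}. \tag{9}$$

*Proof.* The set $\mathcal M$ of laws on $\mathcal X$ is nonempty, compact and convex, and it contains ergodic laws. Each of these satisfies $\lambda(\mu)\le\lambda(\mathcal X)$.

Let $r\in\mathbb R$ be such that $\lambda(\mu)<r$ for every ergodic $\mu\in\mathcal M$. By (8), the Borel set $\{\Lambda<r\}$ has full measure under these laws. By ergodic decomposition, it has full measure under every $\mu\in\mathcal M$. Lemma 4 shows that Algorithm 1 itself satisfies the hypothesis of Theorem 1. We obtain one mixture $a$ with
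$$r_a:=\max_{\mu\in\mathcal M}\int\varphi_a\,d\mu<r .$$

For any choice of $\theta^T\in\mathcal X$, all limit points of the measures $\frac1T\sum_{t<T}\delta_{\sigma^t\theta^T}$ lie in $\mathcal M$. Since $\varphi_a$ is continuous, it follows that
$$\limsup_{T\to\infty}\ \max_{\theta\in\mathcal X}\frac1T\sum_{t<T}\varphi_a(\sigma^t\theta)\le r_a<r. \tag{10}$$
Thus $\Lambda\le r_a$ on $\mathcal X$, and Lemma 4 gives $\lambda(\mathcal X)<r$.

Let $r$ decrease to the supremum of the ergodic rates. Then both $\Lambda$ on $\mathcal X$ and $\lambda(\mathcal X)$ are at most this supremum. This proves the theorem with a supremum in (9). If the supremum were not attained, it would be finite, and the choice $r=\lambda(\mathcal X)$ would give $\lambda(\mathcal X)<\lambda(\mathcal X)$. ∎

**Remark 3.** For $B_t=0$, formula (9) reduces to the known variational principle for the maximal Lyapunov exponent [18], [19]. The step leading to (10) is the semi-uniform ergodic theorem used there.

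The same argument gives a guarantee for every individual bounded sequence, in the spirit of [13].

**Corollary 1.** Let $\theta$ be bounded, and let $V$ be the set of limit points of $\frac1T\sum_{t<T}\delta_{\sigma^t\theta}$. For $\mu\in V$, let $\bar\lambda(\mu)$ be the average of $\lambda$ over the ergodic components of $\mu$. Then Algorithm 1 attains $\sup_{\mu\in V}\bar\lambda(\mu)$ on $\theta$.

*Proof.* The orbit closure of $\theta$ is a class on which $\Lambda$ is bounded above. By (8), $\bar\lambda(\mu)=\int\Lambda\,d\mu$. Let $r$ exceed the supremum, and let $\mathcal M$ be the closed convex hull of the compact set $V$. Each $\mu\in\mathcal M$ is an integral average of members of $V$, so $\int\Lambda\,d\mu<r$. Lemma 4 and Theorem 1 give a mixture with $\int\varphi_a\,d\mu<r$ on $V$. Hence $\Lambda(\theta)\le r$, and Lemma 4 applies. ∎

The next theorem characterizes stabilizability. It applies in particular when the initial SDP of [1] is infeasible.

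**Theorem 4.** For a class $\mathcal X$, the following statements are equivalent.

(i) Some controller gives $\mathbb P(z_t\to0)>0$ for every $\theta\in\mathcal X$ and every $x_0$.

(ii) Every ergodic law $\mu$ on $\mathcal X$ has $\lambda(\mu)<0$.

(iii) Algorithm 1 attains a common negative rate on all $\theta\in\mathcal X$.

(iv) There are a controller and constants $q,C>0$ and $\rho\in(0,1)$ such that
$$\mathbb Ez_t^q\le C\rho^t\|x_0\|^q+C\bar\omega^q$$
for all $t$, all $\theta\in\mathcal X$, all $x_0$, all $\bar\omega\ge0$ and all noise sequences bounded by $\bar\omega$.

*Proof.* By Theorem 3, both (ii) and (iii) are equivalent to $\lambda(\mathcal X)<0$. Without noise, (iv) gives $\mathbb E\sum_tz_t^q<\infty$ and hence (i). Part I shows that (i) implies $\lambda(\mathcal X)<0$. Part II shows that $\lambda(\mathcal X)<0$ implies (iv).

**Part I:** Let $\alpha\ge1$ bound $\|\theta_t\|$ on $\mathcal X$, and let $\nu$ be any probability measure on $\mathbb B\times\mathcal X$. By (i), there are $K\ge1$ and $\gamma>0$ such that the event $\{\sup_tz_t\le K,\ z_t\to0\}$ has $\nu\otimes\mathbb P$-measure greater than $\gamma$. Put $K'=\alpha(2K+1)$, and choose $\eta\in(0,1)$ with $\gamma\log\eta+\log K'<0$.

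For some $N\ge1$ and some value of the seed, the event
$$E=\{z_t\le K\text{ for }t<N,\ \|x_N\|\le\eta\}$$
has $\nu(E)>\gamma$. Saturate the feedback maps at $K$. By Lemma 1, we may take them continuous while keeping $\nu(E)>\gamma$.

Now add a stopping rule. At each time $1\le t<N$, stop with probability $\min\{1,(\|x_t\|-K)_+\}$. At time $N$, stop in any case. The state at the stopping time $\tau$ has norm at most $K'$, and $\tau=N$ on $E$. The function
$$h(v,\theta)=\mathbb E\log\max\{\|x_\tau\|,\eta\}$$
is continuous and satisfies $\int h\,d\nu\le\gamma\log\eta+\log K'<0$.

Apply Lemma 2 to the set of all $\nu$, which contains the point masses. A random choice among finitely many such stopped controllers then has an averaged function $h$ that is at most some $-\delta<0$ on all of $\mathbb B\times\mathcal X$.

Repeat this randomized rule indefinitely, normalizing by a scale $s$ and updating $s$ to $\max\{\|x_\tau\|,\eta s\}$. Since $\sigma\mathcal X\subseteq\mathcal X$, the increments of $\log s$ are bounded and have conditional mean at most $-\delta$. Each repetition lasts at most some fixed number $N^*$ of steps, during which $z_t/s$ is bounded. The martingale strong law gives $\chi\le-\delta/N^*$ almost surely.

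**Part II:** Use (10) with $r=0$. Since $\varphi_{a,\varepsilon}\to\varphi_a$ uniformly on $\mathcal X$, there are $\varepsilon\in(0,1]$ and $\delta>0$ with
$$\frac1T\sum_{t<T}\varphi_{a,\varepsilon}(\sigma^t\theta)\le-2\delta\qquad\text{for all large $T$, uniformly in }\theta\in\mathcal X. \tag{11}$$
Fix a level $k\ge\max\{\log\alpha,7/\delta\}$ at which $a$ is available and (11) holds for $T=k^9$. Apply $u=0$ until the state is nonzero, set $s$ equal to its norm, and then repeat rounds of level $k$.

If $s\ge\bar\omega e^{k^{10}}/\varepsilon$, Lemma 3(ii) shows that $\log(s'/s)$ is bounded and has conditional mean at most $-\delta$. For small $q>0$, the conditional mean of $(s'/s)^q$ is therefore at most some $\rho_0<1$. Otherwise, Lemma 3(i) bounds $s'$ by a constant times $\bar\omega$. In both cases,
$$\mathbb E[(s')^q\mid\text{past}]\le\rho_0s^q+C_0\bar\omega^q .$$
Iterating, and using Lemma 3(i) inside the rounds, gives (iv). ∎

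## V. Universal Scheme for Noisy Systems

The controller in Theorem 4(iv) depends on the class through its level $k$. To remove this dependence, we let the scale determine the level.

> **Algorithm 2: Universal scheme with process noise.**
> 1. Set $s=1+\|x_0\|$.
> 2. Run a round of level $\kappa(\log s)$.
> 3. Return to step 2.

**Theorem 5.**

(i) Suppose that Assumption 2 holds with $\lambda(\mathcal X)<0$, or that Assumption 1 holds with $\lambda(\mu)<0$ and $\|\theta_0\|$ essentially bounded. For every $\theta\in\mathcal X$, respectively $\mu$-almost every $\theta$, and for every $x_0$ and every bounded noise sequence, Algorithm 2 gives almost surely
$$\lim_{R\to\infty}\limsup_{T\to\infty}\frac1T\#\{t<T:z_t>R\}=0. \tag{12}$$

(ii) Let $\mu$ be an ergodic law. Suppose that, for $\mu$-almost every $\theta$, one deterministic controller gives (12) and $\chi\le0$ for every $x_0$ and all noise bounded by $1$. Then $\lambda(\mu)<0$.

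*Proof.* Parts I and II prove (i), and Part III proves (ii).

**Part I:** There are $a$, $\varepsilon\in(0,1]$ and $\delta>0$ such that the bounded sequence $h_t=\varphi_{a,\varepsilon}(\sigma^t\theta)$ has the following property. For every $\eta>0$, there is an $L$ such that $\bar h_t=\frac1L\sum_{i<L}h_{t+i}$ satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}(\bar h_t+2\delta)_+\le\eta. \tag{13}$$
For a class, this follows from (11). For a law, (8) and continuity in $\varepsilon$ let us arrange $\int\varphi_{a,\varepsilon}\,d\mu=-2\delta<0$. By Birkhoff's theorem, the left side of (13) almost surely equals $\int(\bar h_0+2\delta)_+\,d\mu$. This tends to zero as $L\to\infty$ by the mean ergodic theorem.

**Part II:** Use $t_j,Z_j,D_j$ as in Lemma 4, now with $k_j=\kappa(Z_j)$. Lemma 3(i) gives
$$(Z_{j+1})_+\le(Z_j)_++C\sqrt{1+(Z_j)_+}$$
for a constant $C$. Thus $(Z_j)_+=O(j^2)$ and $k_j=O(\log j)$, with deterministic constants. In particular, $t_{j+1}/t_j\to1$.

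Let $H$ be a large integer, and put $b=2\kappa(3H)^{10}$. In every round with $Z_j\ge H$, the mixture $a$ is available, $G_j=0$, $7/k_j\le\delta$, and the noise condition of Lemma 3(ii) holds. For these rounds,
$$Z_{j+1}-Z_j\le\sum_{t_j\le t<t_{j+1}}(h_t+\delta)+D_j. \tag{14}$$

Let $w(y)=\min\{1,(y/H-1)_+\}$ and $\psi(y)=\int_{-\infty}^yw$. For large $H$, Lemma 3(i) gives three cases:

- if $Z_j\le H$, then $Z_{j+1}\le H+b$;
- if $H<Z_j<3H$, then $|Z_{j+1}-Z_j|\le b$;
- if $Z_j\ge3H$, then $Z_{j+1}\ge2H$.

In each case, $|w(Z_{j+1})-w(Z_j)|\le b/H$ and
$$\psi(Z_{j+1})-\psi(Z_j)\le w(Z_j)(Z_{j+1}-Z_j)+b^2/H .$$

Put $w_t=w(Z_j)$ for $t$ in round $j$, and sum the last inequality over $j<J$. Use $\psi\ge0$, (14), and the martingale strong law for $w(Z_j)D_j$. With $T=t_J$, we obtain almost surely
$$0\le\sum_{t<T}w_t(h_t+\delta)+Tb^2/H+o(T). \tag{15}$$

Let $h^*=\sup_t|h_t|$. Since $|w_{t+i}-w_t|\le ib/H$, replacing $h_t$ by $\bar h_t$ changes the sum in (15) by at most $TLh^*b/H+O(1)$. Moreover, $w_t\bar h_t\le-2\delta w_t+(\bar h_t+2\delta)_+$. Hence (13) gives
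$$\delta\limsup_{T\to\infty}\frac1T\sum_{t<T}w_t\le\eta+\frac{b^2+Lh^*b}H .$$
By Lemma 3(i), $\log z_t>2H+b$ implies $w_t=1$. Letting $H\to\infty$ and then $\eta\to0$ proves (12).

**Part III:** Consider the noise-free plant. Set $c_0=1$ and
$$c_{t+1}=c_t\Big(1+\frac1{1+c_t\|x_{t+1}\|}\Big).$$
Feed $\tilde x_t=c_tx_t$ to the given controller, and apply its output divided by $c_t$. Then $\tilde x$ is a closed-loop trajectory of (1) with noise $(c_{t+1}-c_t)x_{t+1}$, whose norm is less than $1$.

By (12), there is an $R$ such that $\|\tilde x_{t+1}\|\le R$ on a set of times of positive lower density. At these times $c_{t+1}/c_t\ge1+1/(1+R)$, so $c_t$ grows exponentially. The scaled trajectory has rate at most zero, and therefore the true one has $\chi<0$. This holds for almost every $\theta$ and every $x_0$. Theorem 1 with $r=0$ and (8) give $\lambda(\mu)<0$. ∎

## VI. Examples

The first two examples show that randomization and the choice of benchmark matter. The third applies Theorem 4.

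### A. Arbitrarily Fast Variation

Let $n=m=1$ and $B_t=1$, and let $\mathcal X$ consist of all sequences with $|A_t|\le\alpha$, where $\alpha>0$. Against a deterministic controller, one of the choices $A_t=\pm\alpha$ always gives $|x_{t+1}|\ge\alpha|x_t|$. Deterministic stabilization thus requires $\alpha<1$.

Let $\vartheta_t$ be independent and uniform on $[0,2\pi)$. Jensen's formula gives
$$\mathbb E\log|\alpha\cos\vartheta_t-c|\ge\log(\alpha/2),$$
with equality for $|c|\le\alpha$. The variance is bounded uniformly in $c\in\mathbb R$. By the martingale strong law, $u_t=-\alpha\cos(\vartheta_t)x_t$ attains $\log(\alpha/2)$ on $\mathcal X$. Conversely, under the law $A_t=\alpha\cos\vartheta_t$, every controller has $\chi\ge\log(\alpha/2)$ almost surely from $x_0\ne0$. Related formulas appear in [10].

Hence $\lambda(\mathcal X)=\log(\alpha/2)$, and Algorithm 1 stabilizes the whole class exactly when $\alpha<2$. No deterministic controller can replace it in Theorem 3.

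### B. Almost Every Initial State Is Not Enough

Fix $c\in[0,2\pi)$, and consider the bounded ergodic system
$$x^1_{t+1}=0,\qquad x^2_{t+1}=b_tx^1_t,\qquad x^3_{t+1}=4\cos(\vartheta_t)x^3_t+u_t,$$
where $b_t=\vartheta_{t+1}+c \bmod 2\pi$. If $x_0^1\ne0$, a controller that knows $c$ reads $b_0$ at time $1$, recovers $\vartheta_1$, and achieves $x_2=0$.

Now fix any controller and draw $c$ uniformly. Then $b_0$ is independent of $(\vartheta_t)$, and no later $b_t$ affects the trajectory. Section VI-A gives $\chi\ge\log2$ almost surely whenever $x_0^3\ne0$. By Fubini's theorem, the controller fails for almost every $c$. Theorem 2 would therefore be false if $\lambda(\mu)$ were defined with almost every initial state.

### C. Slow and Nearly Periodic Variation

Let $\Sigma_p$ be nonempty and compact, and let $\mathcal X_\beta$ consist of the sequences in $\Sigma_p$ with $\|\theta_{t+d}-\theta_t\|\le\beta$. Suppose that each $d$-periodic sequence in $\Sigma_p$ can be stabilized when it is known.

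Every ergodic law on $\mathcal X_0$ is carried by one finite orbit. Guessing the phase at random verifies Theorem 4(i) for this orbit, so $\lambda(\mathcal X_0)<0$ by (9). The proof of Theorem 3 then gives a mixture whose function $\varphi_a$ has negative mean under all laws on $\mathcal X_0$.

As $\beta\to0$, laws on $\mathcal X_\beta$ accumulate only at laws on $\mathcal X_0$. The same mixture thus shows that Algorithm 1 stabilizes $\mathcal X_\beta$ for all small $\beta$. For $d=1$, this is a version of the classical slow-variation principle [2], [3].

## VII. Conclusion

For LTV systems with measured state, knowledge of an ergodic law or of a compact shift-invariant uncertainty set does not improve the asymptotic rate achievable from all initial states. One randomized controller attains that rate in every case, and the worst-case problem reduces exactly to a least favorable ergodic law. Prior knowledge of the kind used in [1] remains necessary for transient bounds and constraints.

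The rounds used here are very long, and we give no bound on the time needed to approach the optimal rate. Efficient universal schemes for structured classes, and the extension to input-output data, remain open.
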